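\documentclass[11pt]{article}
\usepackage{a4,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\begin{center}
\LARGE The efficiency bound for the partial linear model\\ in high dimensions
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sparse linear part of a partial linear model is known to be estimable at the same rate as if the nuisance function were given. We determine the minimax squared error itself, in probability and up to a factor $1+o(1)$. We assume standard Gaussian errors, a bounded and well-conditioned design, and a nuisance function in a Hilbert ball of smoothness $m>1/2$. The sparsity satisfies $s\to\infty$, $p/s\to\infty$ and $s\log p\,\log^3n=o(n)$. The correlations are otherwise arbitrary. The bound is explicit, and it appears to be new even for the linear model with correlated design. If the covariates depend smoothly on the nonparametric variable, the nuisance function costs nothing, not even in the constant. This is false in fixed dimension. Without such smoothness the bound can lie strictly between the oracle value and the value given by the classical efficient information. The estimator that attains the bound is not computationally efficient.
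\end{abstract}

\section{Introduction}

Let a response follow the model $y=x^T\beta+g(z)+e$, with an unknown nuisance function $g$. For fixed dimension $p$ of $x$, the price of not knowing $g$ is well understood. The information matrix drops from $\Sigma=\EE xx^T$ to $\tilde\Sigma=\EE\tilde x\tilde x^T$, where $\tilde x=x-\EE[x|z]$. See \cite{BKRW} and \cite{MvdG97}.

Now let $p$ be large and let $\beta$ have at most $s$ non-zero entries. \cite{MvdG15} showed that least squares with an $\ell_1$-penalty and a smoothness penalty has squared error of order $s\log p/n$, the order of the Lasso with known $g$. Their result was extended by \cite{Zhu17}, \cite{HRZ} and \cite{YLC}. These results hold up to constants, so they cannot tell $\Sigma$ from $\tilde\Sigma$. The question whether $\beta$ can be estimated as well as with known $g$ is therefore still open in its classical sense. Work on asymptotic variances, such as \cite{ZYC}, \cite{HW} and \cite{GYCF}, concerns single coefficients or other linear functionals.

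One obstacle is that the constant is not known for the oracle either. In the linear model the minimax squared error is asymptotic to $2s\log(p/s)/n$ for orthogonal design \citep{DJHS} and for isotropic Gaussian design \citep{SC,GGWM}. We know of no corresponding result for general covariance. The closest work is that of \cite{JZZ}, who find the exponent of the Hamming error of variable selection for randomly placed signals and a sparse Gram matrix.

In this paper we find the constant for both models, for Gaussian errors, well-conditioned designs and $1\ll s\ll p$. The full conditions are in Section~\ref{sec:not}. With known $g$ the minimax squared error is asymptotic to
\begin{equation}\label{eq:oracle}
R_n^0=\frac{2s}{n}\,\max\ \frac{\log(M/s)}{k\,\max_{i\le M}\lmin(\Sigma_{A_i})}.
\end{equation}
The outer maximum is over all families of $M\ge s$ disjoint sets $A_1,\dots,A_M$ of covariates, of a common size $k\le s$. With unknown $g$ the eigenvalues are replaced by penalised ones, see \eqref{eq:R}. The formulas have three consequences.
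\begin{itemize}
\item If the functions $\EE[x_j|z]$ are uniformly smooth, as \cite{MvdG15} assume, then the two bounds agree. No efficiency is lost, although $x$ and $z$ are dependent.
\item Without that smoothness there can be a loss, and it need not be the loss predicted by $\tilde\Sigma$.
\item For autoregressive correlations $\rho^{|j-l|}$, the constant in \eqref{eq:oracle} is that of the orthogonal design up to $\rho=1/2$. Beyond that point it is larger by the factor $1/(2-2\rho)$.
\end{itemize}

Section~\ref{sec:not} defines the bound and lists the conditions. The theorems are in Section~\ref{sec:res}, and Section~\ref{sec:ex} evaluates the bound for two designs. Section~\ref{sec:con} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Notation and model assumptions}\label{sec:not}

\subsection{Notation}

For $v\in\R^p$, let $\|v\|_0$ be the number of non-zero entries. For $A\subset\{1,\dots,p\}$, the vector $v_A$ equals $v$ on $A$ and zero elsewhere, and $\Sigma_A$ is the principal submatrix of $\Sigma$. We write $\|\cdot\|$ for the $L_2$-norm under the law of $(x,z)$. On $\R^n$ we use $\langle a,b\rangle_n=a^Tb/n$ and the associated norm $\|\cdot\|_n$. Inside these, a function of $z$ stands for its vector of values at the observations. The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

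\subsection{Model description}

Let $\G$ be a linear space of square integrable functions of $z$, with a semi-inner product $J(\cdot,\cdot)$ and the seminorm $J(\cdot)$. We observe $n$ independent copies of $(x,z,y)$. In matrix form,
$$Y=X\beta+g(Z)+E,\qquad \|\beta\|_0\le s,\quad g\in\G,\quad J(g)\le1 .$$
Any other radius can be absorbed into $J$. The choice $\G=\{0\}$ gives the linear model. Everything may depend on $n$, except the constants $K,\Lambda,m$ below. \emph{Throughout we assume $s\to\infty$ and $p/s\to\infty$}, and we put
$$\ell:=\log(p/s),\qquad \delta^2:=2s\ell/n .$$
We call a sequence $R_n$ the \emph{efficiency bound} if, for every fixed $\eta\in(0,1)$,
$$\inf_{\hat\beta}\sup_{\beta,g}\PP\big(\|\hat\beta-\beta\|_2^2>(1+\eta)R_n\big)\to0,\qquad
\inf_{\hat\beta}\sup_{\beta,g}\PP\big(\|\hat\beta-\beta\|_2^2>(1-\eta)R_n\big)\to1 .$$
Estimators may be randomised.

\subsection{The bound and the model assumptions}

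For $\nu>0$ and a set $A$, let $\gamma_\nu(A)$ be the smallest $\gamma\in[0,\infty]$ such that
\begin{equation}\label{eq:gamma}
\|\theta\|_2^2\le\gamma\,\|x^T\theta+f\|^2+\nu J^2(f)\qquad\text{for all $\theta$ supported in $A$ and all $f\in\G$}.
\end{equation}
With the maximum over the same families as in \eqref{eq:oracle}, define
\begin{equation}\label{eq:R}
\kappa(\nu):=\max\ \frac{\log(M/s)}{k}\,\min_{i\le M}\gamma_\nu(A_i),\qquad
R_n:=\inf_{\nu>0}\Big\{\nu+\frac{2s}{n}\,\kappa(\nu)\Big\}.
\end{equation}
If $\G=\{0\}$, then $\gamma_\nu(A)=1/\lmin(\Sigma_A)$ and $R_n=R_n^0$. We write $\hat R_n$ for the same quantity with $\|X\theta+f\|_n$ in place of $\|x^T\theta+f\|$.

\begin{condition}[Gaussian condition]\label{c:gauss}
The vector $E$ has law $N(0,I_n)$ and is independent of $(X,Z)$.
\end{condition}
The factor $2$ in \eqref{eq:R} comes from the Gaussian tail.

\begin{condition}[Design condition]\label{c:design}
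We have $\max_j|x_j|\le K$ almost surely, and $s\log p\,\log^3n=o(n)$.
\end{condition}
This is used only to compare empirical and theoretical norms.

Let $h(z):=\EE[x|z]$ and $\tilde x:=x-h(z)$.
\begin{condition}[Eigenvalue condition]\label{c:eig}
We have $\lmin(\tilde\Sigma)\ge\Lambda^2\ge1/K$ and $\lambda_{\max}(\Sigma)\le K$.
\end{condition}
\cite{MvdG15} need the upper bound only for $\EE hh^T$, so this is somewhat stronger than their condition. Neither $\Sigma$ nor its inverse has to be sparse or known.

\begin{condition}[Entropy and penalty condition]\label{c:ent}
The set $\{f\in\G:\|f\|\le1,\ J(f)\le1\}$ is bounded by $K$ in the supremum norm. For some $m>1/2$ and all $u>0$, its $u$-entropy in that norm is at most $Ku^{-1/m}$.
\end{condition}
These are Conditions 2.4 and 2.5 of \cite{MvdG15}. They hold for Sobolev spaces of order $m$ on $[0,1]$ with uniform $z$ \citep{BS}.

\begin{condition}[Smooth dependence condition]\label{c:h}
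For all $j$ we have $h_j\in\G$ and $J(h_j)\le K$.
\end{condition}
This is their Condition 2.6. We need it only in part (a) of Theorem~\ref{th:free}.

For a fixed design, the next condition replaces Conditions~\ref{c:design}--\ref{c:ent}.
\begin{condition}[Fixed design condition]\label{c:fixed}
There is a sequence $\omega\to\infty$ such that, for all $v$ with $\|v\|_0\le\omega s$ and all $f\in\G$,
$$\|Xv\|_n^2\le K\|v\|_2^2,\qquad \|v\|_2^2\le K\big(\|Xv+f\|_n^2+\delta^2J^2(f)/\omega\big).$$
\end{condition}
In the linear model this is the usual two-sided bound on sparse eigenvalues.

\section{Results}\label{sec:res}

\begin{theorem}\label{th:random}
Under Conditions \ref{c:gauss}--\ref{c:ent}, the efficiency bound is $R_n$.

In the linear model, the efficiency bound is $R_n^0$ also if Condition~\ref{c:gauss} holds, $x\sim N(0,\Sigma)$ with eigenvalues in $[1/K,K]$, and $s\ell=o(n)$.
\end{theorem}

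\begin{theorem}\label{th:fixed}
For a fixed design, under Conditions \ref{c:gauss} and \ref{c:fixed}, the efficiency bound is $\hat R_n$. Moreover
$$\inf_{\hat\beta}\sup_{\beta,g}\EE\|\hat\beta-\beta\|_2^2\sim\hat R_n .$$
\end{theorem}

\textbf{Discussion on the constant.}
Suppose that $s/k$ of the $M$ groups $A_i$ are active. An active group carries coefficients $\theta$ and a piece $f$ of the nuisance function. It stays hidden among the inactive groups as long as $\|x^T\theta+f\|^2<2\log(M/s)/n$, and then $\|\theta\|_2^2$ is lost entirely. The pieces $f$ share the budget $J^2(g)\le1$, and $\nu$ is the Lagrange multiplier of this constraint. The theorems say that no other configuration is harder. In Theorem~\ref{th:random} only groups of size $k\le K^2$ can attain the maximum.

The third theorem compares the bound with that of the oracle.

\begin{theorem}\label{th:free}
Assume Conditions \ref{c:gauss}--\ref{c:ent}.

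(a) If Condition \ref{c:h} also holds, then $R_n\sim R_n^0$.

(b) In general, with $d_n:=\delta^{-1/m}$,
$$R_n^0\le R_n\le(1+o(1))\max\Big\{R_n^0,\ \frac{2s\log(d_n/s)}{n\Lambda^2}\Big\}.$$
\end{theorem}

\textbf{Asymptotics.}
If $s\ell/n$ is at least of the order $n^{-2m/(2m+1)}$, then $d_n/s=O(\ell)$ and part (b) gives $R_n\sim R_n^0$. So a loss requires the oracle rate to be faster than the nonparametric rate. This is the regime emphasised by \cite{MvdG15}. There is also no loss if $\ell/\log n\to\infty$.

\begin{remark}
Part (a) has a simple reason. Under Condition~\ref{c:h} only a bounded number of disjoint groups can be noticeably confounded with $z$. In fixed dimension these groups determine the error. Here they are too few to hide a signal.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Autoregressive design}

Let $\Sigma_{jl}=\rho^{|j-l|}$ with a fixed $\rho\in[0,1)$. Then
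\begin{equation}\label{eq:ar}
R_n^0\sim\frac{2s\log(p/s)}{n}\,\max\Big\{1,\frac1{2(1-\rho)}\Big\}.
\end{equation}
Singletons and adjacent pairs give the lower bound. For the upper bound it suffices to show that $|A|\lmin(\Sigma_A)\ge2(1-\rho)$ when $|A|\ge2$. This is clear for $|A|=2$. For $|A|\ge4$ it follows from $\lmin(\Sigma)\ge(1-\rho)/(1+\rho)$.

For $|A|=3$ the matrix $\Sigma_A^{-1}$ is tridiagonal, and its entries increase in absolute value as the gaps in $A$ shrink. Consecutive indices are thus the worst case. For them $\lmin(\Sigma_A)=1+\rho^2/2-\rho\sqrt{\rho^2+8}/2$. This is at least $2(1-\rho)/3$, because
$$\Big(\frac13+\frac{2\rho}3+\frac{\rho^2}2\Big)^2-\frac{\rho^2(\rho^2+8)}4=\frac{(1-\rho)^2(1+6\rho)}9\ge0 .$$

\subsection{Covariates that oscillate in $z$}

Let $z$ be uniform on $[0,1]$, $\phi_j(z)=\sqrt2\cos(\pi jz)$ for $j\ge1$, and $J^2(\sum_jc_j\phi_j)=\sum_jj^{2m}c_j^2$. For fixed $\rho\in(0,1)$ and independent random signs $\xi_j$, put
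$$x_j=\rho\,\phi_j(z)+\sqrt{1-\rho^2}\,\xi_j .$$
Then $\Sigma=I$ and $\tilde\Sigma=(1-\rho^2)I$. If $p\ge d_n$ and $s\log p\,\log^3n=o(n)$, then
\begin{equation}\label{eq:osc}
R_n\sim\frac{2s}{n}\max\Big\{\log\frac ps,\ \frac{1}{1-\rho^2}\log\frac{d_n}{s}\Big\}.
\end{equation}
Indeed, only $\nu=O(\delta^2)$ matters in \eqref{eq:R}. Take the $j$th unit vector and $f=-\rho\phi_j$ in \eqref{eq:gamma}. This gives $\gamma_\nu(\{j\})\ge(1-\nu j^{2m})/(1-\rho^2)$, and $\nu j^{2m}=o(1)$ for $j\le d_n/\ell$. Together with Theorem~\ref{th:free}(b) this proves \eqref{eq:osc}. In particular the upper bound in that theorem is attained.

One may instead remove $z$ by regressing $y-\EE[y|z]$ on $\tilde x$. Even with both conditional means known, Theorem~\ref{th:random} shows that the bound for these reduced data is $\delta^2/(1-\rho^2)$. For $m=2$, $p=n$, $s\sim n^{1/20}$ and $\rho^2=0.9$, the three bounds are as follows, in units of $2s\log n/n$.
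\begin{center}
\begin{tabular}{|c|c|c|}\hline
$g$ known & $g$ unknown & $z$ removed by regression\\\hline
$0.95$ & $1.875$ & $9.5$\\\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:con}

Under our conditions the sparse partial linear model has an explicit efficiency bound. It depends on how many small groups of covariates are poorly determined. With smooth dependence of $x$ on $z$, the oracle property of \cite{MvdG15} holds for the minimax error with its exact constant.

Our estimator uses $s$, $K$, the noise level and the radius of the nuisance ball, and it searches a very large list. We do not claim that the doubly penalised Lasso attains the bound. We leave open whether an adaptive or a polynomial-time estimator does.

\section{Proofs}\label{sec:proofs}

\subsection{Sketch of proofs}

We first treat fixed designs. The lower bound uses the rare-spike prior of \cite{DJHS}, with groups in place of spikes. For the upper bound we show that advice of length much smaller than $s\ell$ is free: one can list the outcomes of all possible advice and then select among them. The advice removes large clusters of correlated variables. It also removes the variables on which many weak correlations add up. The rest of the support consists of small, nearly orthogonal groups, which can be tested one at a time.

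Testing connected groups is the idea of graphlet screening \citep{JZZ}. The treatment of weak correlations combines Maurey's sampling argument with a fingerprint argument in the spirit of \cite{KW}. The selection step uses the duplication of Gaussian data of \cite{Nem} and debiasing weights as in \cite{JM}.

\subsection{Change of units}

Up to and including Section~\ref{sec:list}, the design is fixed and Conditions~\ref{c:gauss} and~\ref{c:fixed} hold. Divide the model equation by $\sqrt{2\ell/n}$ and replace $J$ by $\delta J$. The model becomes
$$Y=X\beta+g+\varepsilon,\qquad J^2(g)\le s,\qquad\langle a,\varepsilon\rangle_n\sim N\big(0,\|a\|_n^2/(2\ell)\big).$$
For $\|v\|_0\le\omega s$ we now have
\begin{equation}\label{eq:cond}
\|Xv\|_n^2\le K\|v\|_2^2,\qquad\|v\|_2^2\le K\big(\|Xv+f\|_n^2+J^2(f)/\omega\big).
\end{equation}
Compute $\gamma_\nu$ and $\kappa$ with $\|\cdot\|_n$ and the new $J$. The claimed bound becomes $rs$, where
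$$r:=\inf_{\nu>0}\{\nu+\kappa(\nu)/\ell\}.$$
By \eqref{eq:cond}, for $\nu\ge K/\omega$ and $|A|\le s$,
\begin{equation}\label{eq:range}
1/K\le\gamma_\nu(A)\le K,\qquad 1/K\le\kappa(\nu)/\ell\le K .
\end{equation}
The lower bound on $\kappa$ comes from the family of all singletons, and holds for every $\nu$. Hence $1/K\le r\le K+o(1)$. For $\nu\ge K/\omega$, a family that attains $\kappa(\nu)$ has $k\le K^2$ and $\log(M/s)\ge\ell/K^2$.

We fix a small $\eta>0$ and take $n$ large. Constants $C$ depend only on $K$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all fixed constants, but are uniform in $(\beta,g)$.

\subsection{The lower bound}

\begin{lemma}\label{l:lower}
For all estimators, $\sup_{\beta,g}\PP\big(\|\hat\beta-\beta\|_2^2\ge(r-C\eta)s\big)\to1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the groups.}
For each $\nu\in[\eta,1/\eta]$ take a family that attains $\kappa(\nu)$, and put $\tau=\log(M/s)/\ell\in[K^{-2},1]$. By homogeneity in \eqref{eq:gamma}, there are $\theta_i$ supported in $A_i$ and $f_i\in\G$ with
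$$\|X\theta_i+f_i\|_n^2\le\tau,\qquad\|\theta_i\|_2^2-\nu J^2(f_i)\ge(1-\eta)\tau\gamma_\nu(A_i).$$
In particular $J^2(f_i)\le\|\theta_i\|_2^2/\eta$. Then \eqref{eq:cond} gives $\|\theta_i\|_2^2\le2K$. Put
$$V=\frac1{kM}\sum_i\|\theta_i\|_2^2,\qquad U=\frac1{kM}\sum_iJ^2(f_i).$$
We have $V+\nu(1-U)\ge\nu+(1-\eta)\kappa(\nu)/\ell\ge r-K\eta$.

The left side is affine in $\nu$ and in $(V,U)$. By the minimax theorem, some convex combination $(\bar V,\bar U)$ of the points $(V,U)$ satisfies
$$\bar V+\nu(1-\bar U)\ge r-2K\eta\qquad\text{for all }\nu\in[\eta,1/\eta].$$
By Carath\'eodory's theorem three families suffice. Taking $\nu=\eta$ and $\nu=1/\eta$, and using $\bar V\le2K$, we get
$$\bar V\ge r-C\eta,\qquad\bar U\le1+4K\eta=:c^{-2}.$$

\emph{Step 2: the prior.}
Let $i$ run over the groups of all three families. If $i$ belongs to a family with weight $w$ and parameters $k,M$, put $q_i=(1-\eta)ws/(kM)$. Take independent Bernoulli$(q_i)$ variables $b_i$ and independent random signs $\sigma_i$, and set
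$$(\beta,g)=c\sum_ib_i\sigma_i(\theta_i,f_i).$$
Then $\EE J^2(g)=c^2(1-\eta)s\bar U\le(1-\eta)s$, so $J^2(g)\le s$ with probability at least $\eta$. The total size of the active groups has mean $(1-\eta)s$ and variance $O(s)$. Hence $(\beta,g)$ lies in the parameter space with probability at least $\eta-o(1)$.

Each group meets $O(1)$ others, and $\max_iq_i\to0$. So the expected number of overlapping active pairs is $o(s)$. Chebyshev's inequality now gives
\begin{equation}\label{eq:norm}
\|\beta\|_2^2=c^2(1-\eta)\bar Vs+o_\PP(s).
\end{equation}

\emph{Step 3: the active groups are not found.}
Let $\pi_i=\PP(b_i=1|Y)$. Let $\pi_i^*$ be the same probability when $(b_l,\sigma_l)_{l\ne i}$ is given as well. In that problem $b_i\sigma_i\mu_i+N$ is sufficient, where $N$ is standard normal and
\begin{equation}\label{eq:mu}
\mu_i^2=2\ell c^2\|X\theta_i+f_i\|_n^2\le2c^2\log(M/s).
\end{equation}
On $\{b_i=1\}$, Bayes' formula and $q_i\le s/M$ give
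$$\pi_i^*\le\frac{q_i}{1-q_i}\,e^{\mu_i^2/2+\mu_i|N|}\le2(s/M)^{1-c^2}e^{|N|\sqrt{2\log(M/s)}} .$$
This tends to zero in probability, uniformly in $i$. By Jensen's inequality,
$$\EE\pi_i^2\le\EE(\pi_i^*)^2=q_i\EE[\pi_i^*|b_i=1]=o(q_i).$$

By \eqref{eq:norm} we may project $\hat\beta$ on the ball $\|\hat\beta\|_2^2\le3Ks$. Supports within a family are disjoint, so $\sum_i(\hat\beta^T\theta_i)^2\le Cs$. Therefore
$$\EE|\hat\beta^T\beta|\le\EE\sum_i\pi_i|\hat\beta^T\theta_i|\le\Big(Cs\sum_i\EE\pi_i^2\Big)^{1/2}=o(s).$$
Thus $\|\hat\beta-\beta\|_2^2\ge\|\beta\|_2^2-2\hat\beta^T\beta\ge(r-C\eta)s$ with probability tending to one. This remains true given that $(\beta,g)$ lies in the parameter space, since that event has probability bounded away from zero.
\end{proof}

\subsection{Technical tools}

For the upper bound we identify $\G$ with its image in $\R^n$ and give it the quotient seminorm. This is again a Hilbert seminorm, and \eqref{eq:cond} and $\gamma_\nu$ are unchanged. Generate an independent copy $\varepsilon^*$ of $\varepsilon$ and put
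$$Y'=Y+\eta\varepsilon^*,\qquad Y''=Y-\varepsilon^*/\eta .$$
These two vectors are independent. Let $\varepsilon'=\varepsilon+\eta\varepsilon^*$.

\begin{lemma}[Pilot estimator]\label{l:pilot}
There is an estimator $\tilde\beta$, based on $Y'$, such that $\|\tilde\beta\|_0\le s$, $\EE\|\tilde\beta-\beta\|_2^4\le Cs^2$ and $\PP(\|\tilde\beta-\beta\|_2^2>Cs)=o(1)$.
\end{lemma}

\begin{proof}
Write $Q(w)=\min_f\{\|w-f\|_n^2+J^2(f)\}=\langle w,Tw\rangle_n$, where $0\preceq T\preceq I$. Let $\tilde\beta$ minimise $Q(Y'-Xb)$ over $\|b\|_0\le s$, and put $\Delta=\tilde\beta-\beta$. Since $Q(g)\le s$ and $\|TX\Delta\|_n^2\le Q(X\Delta)$,
$$Q(X\Delta)\le2\langle TX\Delta,g+\varepsilon'\rangle_n\le2Q(X\Delta)^{1/2}(\sqrt s+\Xi).$$
Here $\Xi$ is the largest norm of a projection of $\varepsilon'$ on the span of $2s$ columns of $TX$. There are at most $e^{2s(\ell+1)}$ such spans. The $\chi^2$ tail bound gives $\EE\Xi^4\le Cs^2$ and $\PP(\Xi^2>Cs)=o(1)$. Finally $\|\Delta\|_2^2\le KQ(X\Delta)$ by \eqref{eq:cond}.
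\end{proof}

\begin{lemma}[Selection]\label{l:select}
Let $\mathcal L\subset\R^p$ be determined by $Y'$ and have at most $\exp(\eta^4s\ell)$ elements. There is an estimator $\hat\beta$ with $\|\hat\beta-\tilde\beta\|_2^2\le Cs$ such that, with probability $1-o(1)$,
$$\|\hat\beta-\beta\|_2^2\le\|b-\beta\|_2^2+C\eta s\quad\text{for all $b\in\mathcal L$ with }\|b-\beta\|_2^2\le3Ks .$$
\end{lemma}

\begin{proof}
Order the entries of $v\in\R^p$ by decreasing size and cut them into blocks $v_0,v_1,\dots$ of length $\lfloor\omega s\rfloor$. Then $\sum_{i\ge1}\|v_i\|_2\le\|v\|_1/\sqrt{\lfloor\omega s\rfloor}$. Apply the second inequality of \eqref{eq:cond} to $v_0$ and the first to the other blocks. For all $v$ and $f$ this gives
$$\|v\|_2\le C\Big(\|Xv+f\|_n+\frac{J(f)+\|v\|_1/\sqrt s}{\sqrt\omega}\Big).$$
For $u\in\R^p$, extend the functional $(Xv+f,f,v)\mapsto u^Tv$ to $\R^n\times\G\times\R^p$ by the Hahn--Banach theorem. We obtain $a_u\in\R^n$ with $\|a_u\|_n\le C\|u\|_2$ and
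\begin{equation}\label{eq:debias}
|\langle a_u,Xv+f\rangle_n-u^Tv|\le C\|u\|_2\,\frac{J(f)+\|v\|_1/\sqrt s}{\sqrt\omega}\qquad\text{for all }v,f .
\end{equation}

Add $\tilde\beta$ to $\mathcal L$, and discard all $b$ with $\|b-\tilde\beta\|_2^2>Cs$. For $C$ large, on the event of Lemma~\ref{l:pilot}, no $b$ with $\|b-\beta\|_2^2\le3Ks$ is discarded. With $u=b-\tilde\beta$, let $\hat\beta$ be a remaining $b$ that minimises
$$\|u\|_2^2-2\langle a_u,Y''-X\tilde\beta\rangle_n .$$
Condition on $Y'$, on the same event. By \eqref{eq:debias} the inner product has mean $u^T(\beta-\tilde\beta)+o(s)$. It is Gaussian with variance at most $Cs/(\eta^2\ell)$. By a union bound, with probability $1-o(1)$ all these variables are within $C\eta s$ of their means. The criterion is then within $C\eta s$ of $\|b-\beta\|_2^2-\|\tilde\beta-\beta\|_2^2$ for every remaining $b$.
\end{proof}

We use the following count, which follows from $\sum_{i\le t}\binom Ni\le(eN/t)^t$. Let $q\in(0,1)$ be fixed and let $F$ have at most $s\ell^2$ elements. Then
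\begin{equation}\label{eq:count}
\#\big\{D\subset\{1,\dots,p\}:|D|\le s,\ |D\setminus F|\le qs\big\}\le\exp\big((q+o(1))s\ell\big).
\end{equation}

The next lemma is the reason that no decay of the correlations is needed.

\begin{lemma}[Weak correlations]\label{l:weak}
Let $B$ be a $p\times p$ matrix whose submatrices with at most $\omega s$ rows and columns have spectral norm at most $2K^2$. Fix $H\ge1$ and $\alpha,q\in(0,1/10)$. Put $\zeta=q^2\alpha/H$ and $W_{jl}=B_{jl}1\{|B_{jl}|\le\zeta\}$. There is a family of at most $\exp((5q+o(1))s\ell)$ sets which contains
$$D=\{j\in S:|(Wv)_j|>\alpha\}$$
for every $S$ with $|S|\le s$ and every $v\in(\alpha\mathbb Z)^p$ supported in $S$ with $\|v\|_\infty\le H$.
\end{lemma}

\begin{proof}
Put $\sigma=q\alpha/H$, so that $\zeta=q\sigma$. For $I\subset S$ define
$$F=\Big\{j\le p:\ |(Wv_I)_j|\ge q\alpha/2\ \text{ or }\ \sum_{l\in I}W_{jl}^2\ge q\sigma^2/2\Big\}.$$
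This set depends only on $(I,v_I)$.

We first show that $|F|=O(s)$. Each row and column of $B-W$ has at most $4K^4/\zeta^2$ non-zero entries, so $B-W$ has spectral norm $O(1)$. For every $F'\subset F$ with $|F'|\le\omega s$ we therefore have
$$\sum_{j\in F'}\Big((Wv_I)_j^2+\sum_{l\in I}W_{jl}^2\Big)=O(s).$$
Each term is bounded below by a positive constant, so $|F'|=O(s)$. As $\omega\to\infty$, the same holds for $F$.

Now let $I$ contain each element of $S$ independently with probability $q$. Let $j\in D$ and $\sigma_j^2=\sum_{l\in S}W_{jl}^2$.
\begin{itemize}
\item If $\sigma_j\le\sigma$, then $(Wv_I)_j$ has mean larger than $q\alpha$ in absolute value, and variance at most $qH^2\sigma^2$.
\item If $\sigma_j>\sigma$, then $\sum_{l\in I}W_{jl}^2$ has mean $q\sigma_j^2$ and variance at most $q\zeta^2\sigma_j^2$.
\end{itemize}
In both cases Chebyshev's inequality gives $\PP(j\notin F)\le4q$. So some $I$ satisfies $|I|+|D\setminus F|\le5qs$.

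By \eqref{eq:count} there are at most $\exp((5q+o(1))s\ell)$ choices of $I\cup(D\setminus F)$. Given this set, there are $e^{O(s)}$ choices of $I$, $v_I$ and $D\setminus F$. These determine $F$, and leave $2^{|F|}=e^{O(s)}$ choices of $D\cap F$.
\end{proof}

\subsection{A short list of candidates}\label{sec:list}

\begin{lemma}\label{l:list}
There is a set $\mathcal L\subset\R^p$, determined by $Y'$ and with at most $\exp(\eta^4s\ell)$ elements, which with probability $1-o(1)$ contains a vector $b$ with $\|b-\beta\|_2^2\le(r+C\eta)s$.
\end{lemma}

\begin{proof}
Since $\kappa$ is non-increasing, there is $\nu\in[\eta,K+1]$ such that $\bar\kappa:=\kappa(\nu)/\ell$ satisfies $\nu+\bar\kappa\le r+2\eta$. We fix three more constants in this order: $H$ large, $\alpha$ small and $q$ small. Each depends on $K$, $\eta$ and the earlier ones. Put $\zeta=q^2\alpha/H$ and $k_0=\lceil1/q\rceil$.

\emph{Step 1: the graph and the tests.}
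Let $\Gamma=\{(1+\eta)^i/K:i\ge0\}\cap[1/K,2K]$. For $\gamma\in\Gamma$ and $v\in\R^p$, let $f_\gamma(v)$ minimise $\gamma\|Xv-f\|_n^2+\nu J^2(f)$. Put $a_\gamma(v)=\gamma(Xv-f_\gamma(v))$. Both maps are linear, and the normal equations are
\begin{equation}\label{eq:normal}
\langle a_\gamma(v),f\rangle_n=\nu J(f_\gamma(v),f),\qquad f\in\G .
\end{equation}
Hence the minimum value equals
\begin{equation}\label{eq:energy}
\langle a_\gamma(v),Xv\rangle_n=\|a_\gamma(v)\|_n^2/\gamma+\nu J^2(f_\gamma(v))\le\gamma\|Xv\|_n^2 .
\end{equation}
For $\|v\|_0\le\omega s$ it follows that
\begin{equation}\label{eq:bounds}
\|a_\gamma(v)\|_n^2\le4K^3\|v\|_2^2,\qquad\nu J^2(f_\gamma(v))\le2K^2\|v\|_2^2,\qquad\|v\|_2\le C\|a_\gamma(v)\|_n .
\end{equation}
For the last inequality, apply \eqref{eq:cond} with $f=-f_\gamma(v)$ and use $\nu\omega\to\infty$.

Let $\mathcal B$ consist of the matrices of the bilinear forms
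$$\langle a_\gamma(v),Xv'\rangle_n\qquad\text{and}\qquad\nu J(f_\gamma(v),f_{\gamma'}(v')),\qquad\gamma,\gamma'\in\Gamma .$$
By \eqref{eq:bounds} each satisfies the assumption of Lemma~\ref{l:weak}. Join two indices $j\ne l$ if $\max(|B_{jl}|,|B_{lj}|)>\zeta$ for some $B\in\mathcal B$. This graph has degrees $O(1)$. Let $\mathcal A$ be the collection of its connected sets of size at most $k_0$. Every index lies in $O(1)$ of them.

For $A\in\mathcal A$, let the \emph{label} $\gamma_A$ be the smallest element of $\Gamma$ that is at least $\gamma_\nu(A)$. Let $P_A$ be the orthogonal projection on $\{a_{\gamma_A}(v):v\text{ supported in }A\}$, and put
$$t_A^2=\bar\kappa|A|/\gamma_\nu(A)\ge K^{-2}.$$

\emph{Step 2: few false alarms.}
For each $k\le k_0$, order the sets of size $k$ in $\mathcal A$ by decreasing $\gamma_\nu$. Among the first $i$ there are at least $i/C_0$ disjoint ones, where $C_0=O(1)$. By the definition of $\kappa(\nu)$, the $i$th set satisfies $\ell t_A^2\ge\log(i/(C_0s))$.

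The variable $2\ell\|P_A\varepsilon'\|_n^2/(1+\eta^2)$ is $\chi^2$ with at most $k_0$ degrees of freedom. So $\|P_A\varepsilon'\|_n\ge(1+2\eta)t_A$ has probability $O(e^{-(1+\eta)\ell t_A^2})$. Since $\sum_i\min\{1,(C_0s/i)^{1+\eta}\}=O(s)$, Markov's inequality gives
\begin{equation}\label{eq:noise}
\#\{A\in\mathcal A:\|P_A\varepsilon'\|_n\ge(1+2\eta)t_A\}\le s\ell\quad\text{with probability }1-o(1).
\end{equation}

Next let $w=Xv+g$ with $\|v\|_0\le s$ and $\|v\|_2^2=O(s)$. We claim that
\begin{equation}\label{eq:signal}
\#\{A\in\mathcal A:\|P_Aw\|_n\ge\eta t_A\}=O(s).
\end{equation}
Take $N\le\omega s/k_0$ such sets, and write $P_Aw/\|P_Aw\|_n=a_{\gamma_A}(v_A')$ with $v'_A$ supported in $A$. By \eqref{eq:bounds}, $\|v'_A\|_2\le C$. The sum $v^\gamma$ of the $v_A'$ with label $\gamma$ has norm $O(\sqrt N)$, because the overlaps are bounded. By \eqref{eq:normal} and \eqref{eq:bounds},
$$N\eta/K\le\sum_{\gamma\in\Gamma}\langle a_\gamma(v^\gamma),w\rangle_n=O(\sqrt{Ns}).$$
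So $N=O(s)$. As $\omega\to\infty$, this proves \eqref{eq:signal}.

\emph{Step 3: peeling the support.}
This step depends on $(\beta,g)$ but not on the noise. Let $S$ be the support of $\beta$. Let $\bar\beta$ be $\beta$ with each entry rounded towards zero to a multiple of $\alpha$. Start with $S^0=\{j\in S:|\beta_j|\le H\}$. Given $S^t$, put
$$b^t=\bar\beta_{S\setminus S^t},\qquad w^t=X(\beta-b^t)+g .$$
Consider the components $A$ of the graph induced on $S^t$. Call $A$ \emph{large} if $|A|>k_0$. Otherwise call it \emph{loud} if $\|P_Aw^t\|_n\ge(1+4\eta)t_A$, and \emph{quiet} if not. Let $\theta^\gamma$ be the sum of $\bar\beta_A$ over the quiet components with label $\gamma$. Let $D^t$ be the union of
\begin{itemize}
\item[(i)] the large components;
\item[(ii)] the loud components;
\item[(iii)] the sets $\{j\in S^t:|(W\theta^\gamma)_j|>\alpha\}$, for $\gamma\in\Gamma$ and $W$ formed from $B\in\mathcal B$ as in Lemma~\ref{l:weak}.
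\end{itemize}
If $|D^t|>\alpha s$, put $S^{t+1}=S^t\setminus D^t$. Otherwise stop. We stop at some $t\le1/\alpha$.

\emph{Step 4: the last $b^t$ is close to $\beta$.}
Let $t$ be the stopping time. Fix $B\in\mathcal B$ and labels $\gamma,\gamma'$. For $j\in S^t$, let $o_j$ be the sum of $B_{jl}\theta_l^{\gamma'}$ over all $l$ outside the component of $j$. Deleting the diagonal blocks of a matrix at most doubles its norm, so $\|o\|_2\le4K^2H\sqrt s$. For $j\notin D^t$ we have $|o_j|\le\alpha+k_0\zeta H\le2\alpha$. Since $|D^t|\le\alpha s$, the terms of $(\theta^\gamma)^TB\theta^{\gamma'}$ that involve two different components satisfy
\begin{equation}\label{eq:cross}
\Big|\sum_j\theta_j^\gamma o_j\Big|\le2\alpha Hs+4K^2H^2\sqrt\alpha\,s .
\end{equation}

Below, sums run over the quiet components. Put $a_A=a_{\gamma_A}(\bar\beta_A)$ and $f_A=f_{\gamma_A}(\bar\beta_A)$, and
$$\theta=\sum\bar\beta_A,\quad a=\sum a_A,\quad f=\sum f_A,\quad\mathcal E=\sum\big(\|a_A\|_n^2/\gamma_A+\nu J^2(f_A)\big).$$
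Because $\gamma_A\ge\gamma_\nu(A)$, the definition of $\gamma_\nu$ gives $\|\theta\|_2^2\le\mathcal E$. The remainder $v=\beta-b^t-\theta$ is supported in $S$ and has norm at most $(\alpha+H\sqrt\alpha)\sqrt s$. For $\alpha$ small, \eqref{eq:energy}, \eqref{eq:bounds} and \eqref{eq:cross} therefore give $\|v\|_2\le\eta\sqrt s$ and
$$\langle a,X\theta\rangle_n\ge\mathcal E-\eta s,\qquad|\langle a,Xv\rangle_n|\le\eta s,\qquad\nu J^2(f)\le\nu\sum J^2(f_A)+\eta^2s .$$
By \eqref{eq:normal}, $|\langle a,g\rangle_n|\le\nu J(f)\sqrt s$. For a quiet component, $\langle a_A,w^t\rangle_n\le(1+4\eta)t_A\|a_A\|_n$. Since $w^t=X\theta+Xv+g$, we obtain
\begin{align*}
\mathcal E&\le(1+4\eta)\sum t_A\|a_A\|_n+\sqrt{\nu s}\,\Big(\nu\sum J^2(f_A)\Big)^{1/2}+C\eta s\\
&\le(1+4\eta)\Big(\sum t_A^2\gamma_A+\nu s\Big)^{1/2}\mathcal E^{1/2}+C\eta s ,
\end{align*}
where the second line is the Cauchy--Schwarz inequality. Now $\sum t_A^2\gamma_A\le(1+\eta)\bar\kappa s$. Hence $\mathcal E\le(\bar\kappa+\nu+C\eta)s$, and
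$$\|\beta-b^t\|_2^2\le(\mathcal E^{1/2}+\eta\sqrt s)^2\le(r+C\eta)s .$$

\emph{Step 5: listing the possible $b^t$.}
For $b\in\R^p$, let $F(b)$ be the union of all $A\in\mathcal A$ with
$$\|P_A(Y'-Xb)\|_n\ge(1+3\eta)t_A .$$
This set is observable. Note that $Y'-Xb^t=w^t+\varepsilon'$. With probability $1-o(1)$ the following hold at all stages $t$.
\begin{itemize}
\item $\|\tilde\beta-\beta\|_2^2\le Cs$, by Lemma~\ref{l:pilot}.
\item $|F(b^t)|\le s\ell^2$, by \eqref{eq:noise} and \eqref{eq:signal}.
\item At most $qs$ elements of loud components lie outside $F(b^t)$. Indeed these components are not random, and one of them is missed only if $\|P_A\varepsilon'\|_n\ge\eta t_A$. That has probability $o(1)$, so Markov's inequality applies.
\end{itemize}
We count the sequences $(S\setminus S^t,b^t)_t$ that are compatible with these facts.

All but $Cs/H^2$ elements of $S\setminus S^0$ lie in the support of $\tilde\beta$. By \eqref{eq:count} this set has at most $\exp((C/H^2+o(1))s\ell)$ possible values. Given $S\setminus S^t$, the vector $b^t$ is a point of the lattice $(\alpha\mathbb Z)^{S\setminus S^t}$ within $\ell_1$-distance $Cs$ of $\tilde\beta_{S\setminus S^t}$. This leaves $e^{O(s)}$ choices.

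Given $b^t$, consider the three parts of $D^t$.
\begin{itemize}
\item Part (i) has at most $qs$ components. It is described by one root per component and, for each vertex reached, a subset of its neighbours. This gives at most $\exp((q+o(1))s\ell)$ choices.
\item Part (ii) has at most $\exp((q+o(1))s\ell)$ possible values, by \eqref{eq:count} with $F=F(b^t)$.
\item Each of the $|\Gamma||\mathcal B|$ sets in part (iii) lies in a family given by Lemma~\ref{l:weak}.
\end{itemize}
Let $\mathcal L$ contain every vector reached by such choices in at most $1/\alpha$ stages, where a branch ends if $|F(b)|>s\ell^2$. Then $\mathcal L$ is determined by $Y'$. It contains the vector of Step 4 with probability $1-o(1)$. Finally
$$\log|\mathcal L|\le\Big(\frac C{H^2}+\frac{q\,(2+5|\Gamma||\mathcal B|)}{\alpha}+o(1)\Big)s\ell\le\eta^4s\ell$$
by the choice of $H$ and $q$, since $|\Gamma|$ and $|\mathcal B|$ depend only on $K$ and $\eta$.
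\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Lemmas~\ref{l:list} and~\ref{l:select} give $\|\hat\beta-\beta\|_2^2\le(r+C\eta)s$ with probability $1-o(1)$. Lemma~\ref{l:lower} gives the converse. As $r\ge1/K$ and $\eta$ is arbitrary, the efficiency bound is $rs$. By Lemma~\ref{l:pilot} and $\|\hat\beta-\tilde\beta\|_2^2\le Cs$, the variables $\|\hat\beta-\beta\|_2^2/s$ are uniformly integrable. This gives the statement on the expectation.
\end{proof}

\subsection{Random design}

We return to the original units. We use the following inequality of \cite{GMPT}; see also \cite{vdG14}. Let $\mathcal F$ be a class that contains $0$, with $\sup_{\mathcal F}\|f\|\le\sigma$. Suppose that for any $n$ points, its covering numbers $N(u)$ in the maximum norm over these points satisfy $\int_0^\infty\sqrt{\log N(u)}\,du\le\mathcal I$. Then, for a universal $C$,
\begin{equation}\label{eq:gmpt}
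\EE\sup_{f\in\mathcal F}\big|\|f\|_n^2-\|f\|^2\big|\le C\big(\sigma\mathcal I/\sqrt n+\mathcal I^2/n\big).
\end{equation}

\begin{lemma}\label{l:norms}
Under Conditions \ref{c:design}--\ref{c:ent} there are $\omega\to\infty$ and $\epsilon_n\to0$ such that, with probability $1-o(1)$, for all $\|v\|_0\le\omega s$ and $f\in\G$,
\begin{equation}\label{eq:norms}
\big|\|Xv+f\|_n^2-\|x^Tv+f\|^2\big|\le\epsilon_n\big(\|x^Tv+f\|^2+\delta^2J^2(f)/\omega\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega\to\infty$ so slowly that $\omega=o(s\ell)$ and $N:=\omega s$ satisfies $N\log p\,\log^3n=o(n)$. Put $L=\sqrt\omega/\delta$, which exceeds $1$ for large $n$. Consider
$$\mathcal F=\{x^Tv+f:\ \|v\|_0\le N,\ \|v\|_2\le1,\ \|f\|\le1,\ J(f)\le L\}.$$
The functions $f/L$ lie in the set of Condition~\ref{c:ent}. So the functions $f$ have entropy integral $O(L)$, and $L^2/n=\omega/(2s\ell)\to0$.

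The linear functions are bounded by $K\sqrt N$. As in \cite{RV}, their $u$-entropy in the maximum norm over $n$ points is $O(Nu^{-2}\log n\log p)$ by Maurey's argument. By comparing volumes it is also $O(N\log p+N\log(1+\sqrt N/u))$. Use the first bound for $u\ge1$ and the second for $u<1$. The squared entropy integral is then $O(N\log p\,\log^3n)=o(n)$.

So the right side of \eqref{eq:gmpt} tends to zero. By Markov's inequality and homogeneity, the left side of \eqref{eq:norms} is at most $o(1)(\|v\|_2^2+\|f\|^2+J^2(f)/L^2)$ with probability $1-o(1)$. It remains to note that
\begin{equation}\label{eq:orth}
\|x^Tv+f\|^2=\|\tilde x^Tv\|^2+\|h^Tv+f\|^2\ge\Lambda^2\|v\|_2^2,
\end{equation}
and that $\|f\|\le\|x^Tv+f\|+\sqrt K\|v\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
By \eqref{eq:orth} the theoretical quantities satisfy $1/K\le\gamma_\nu(A)\le\Lambda^{-2}\le K$. Thus $\delta^2/K\le R_n\le K\delta^2$.

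On the event \eqref{eq:norms}, Condition~\ref{c:fixed} holds with constant $2K$. Insert \eqref{eq:norms} into \eqref{eq:gamma}. For $|A|\le s$, the empirical $\gamma$ at $\nu+2K\epsilon_n\delta^2$ is then at most $\gamma_\nu(A)/(1-\epsilon_n)$. Hence $\hat R_n\le(1+o(1))R_n$. Theorem~\ref{th:fixed} holds along every sequence of designs in these events, and hence uniformly over them. Applied conditionally on $(X,Z)$, it gives the upper bound.

For the lower bound the prior must not depend on the sample. We therefore carry out Steps 1 and 2 of Lemma~\ref{l:lower} with the theoretical norm, which satisfies \eqref{eq:cond}. We carry out Step 3 conditionally on a design that satisfies \eqref{eq:norms}. The empirical norm enters only in \eqref{eq:mu}. In the units used there, $J^2(f_i)=O(1)$ and $\tau\ge K^{-2}$. So $\|X\theta_i+f_i\|_n^2\le(1+o(1))\tau$ for all $i$. Thus \eqref{eq:mu} holds with $c^2+o(1)<1$ in place of $c^2$, and the rest is unchanged.

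In the Gaussian linear model, \eqref{eq:norms} with $f=0$ is the restricted isometry property on a union of at most $(ep/s)^{\omega s}$ subspaces of dimension at most $\omega s$. It holds when $\omega s\ell=o(n)$, and the same proof applies.
\end{proof}

\subsection{Comparison with the oracle}

\begin{proof}[Proof of Theorem \ref{th:free}]
Taking $f=0$ in \eqref{eq:gamma} gives $R_n\ge R_n^0\ge\delta^2/K$. Fix $\eta>0$ and put $\nu=\eta\delta^2$. Take a family $A_1,\dots,A_M$ that attains $\kappa(\nu)$. It has $k\le K^2$ and $\log(M/s)\ge\ell/K^2$. Call $A_i$ \emph{exposed} if $\gamma_\nu(A_i)>(1+\eta)/\lmin(\Sigma_{A_i})$. Below, $c_1,c_2,c_3$ are positive and do not depend on $n$.

For an exposed set there are a unit vector $\theta_i$ supported in $A_i$ and $f_i\in\G$ with
$$(1+\eta)\|x^T\theta_i+f_i\|^2<\|x^T\theta_i\|^2,\qquad J^2(f_i)<1/\nu .$$
Hence
\begin{equation}\label{eq:exposed}
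|\EE(x^T\theta_i)f_i|\ge c_1,\qquad\|f_i\|^2+J^2(f_i)/L^2\le c_2,
\end{equation}
with $L=1/\delta$. The expectation equals $\EE(h^T\theta_i)f_i$, so $\|h^T\theta_i\|$ is bounded away from zero. Under Condition~\ref{c:h} we may therefore replace $f_i$ by $h^T\theta_i$. Then \eqref{eq:exposed} holds with $L=1$ and new constants.

The second inequality in \eqref{eq:exposed} defines an ellipsoid in $L_2$. By Condition~\ref{c:ent} its entropy at any fixed radius is $O(L^{1/m})$. By comparing volumes, only $O(L^{1/m})$ of its semi-axes exceed $c_1/(2\sqrt K)$. Let $\Pi$ be the projection on their span. Then $\|f_i-\Pi f_i\|\le c_1/(2\sqrt K)$, so \eqref{eq:exposed} gives $\|\Pi(x^T\theta_i)\|\ge c_3$. The $\theta_i$ are orthonormal and $\lambda_{\max}(\Sigma)\le K$. Hence
$$\sum_i\|\Pi(x^T\theta_i)\|^2\le K\operatorname{rank}\Pi,$$
and there are $O(L^{1/m})$ exposed sets.

If at most half of the sets are exposed, we use the others in \eqref{eq:oracle}. This gives
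$$\frac{2s}n\kappa(\nu)\le(1+\eta)R_n^0+O(s/n).$$
Otherwise $M=O(L^{1/m})$. For $L=1$ this is impossible, since $M\ge s\to\infty$. For $L=1/\delta$ it gives
$$\frac{2s}n\kappa(\nu)\le\frac{2s\log(d_n/s)}{n\Lambda^2}+O(s/n).$$
Both parts now follow, because $R_n\le\eta\delta^2+2s\kappa(\nu)/n$, $s/n=o(\delta^2)$ and $\eta$ is arbitrary.
\end{proof}

\end{document}
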